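# The Mind Change Complexity of Universal Text-Learners

Claude

*Autonomous unpublished manuscript*

**Abstract** A learner of high Turing degree can identify every recursively enumerable language from a text and an upper bound $b$ on one of its indices. This paper determines how the number of mind changes depends on the degree $\mathbf a$ of the learner. For rational $\alpha\ge1$, $O(b^\alpha)$ mind changes are possible if and only if plain Kolmogorov complexity relative to $\mathbf a$ is at most $\alpha$ times that relative to $\mathbf 0'$, up to an additive constant. A linear bound is possible exactly above $\mathbf 0'$. Almost linear bounds and recursive bounds are possible exactly in the SJT-hard and the JT-hard degrees, respectively. Furthermore, the regular growth rates which occur as the exact mind change complexity of a degree are classified. There is a gap: every $b^\alpha$ is the complexity of a recursively enumerable degree, whereas no degree has complexity $b\log b$. Finally, for self-delimiting programs, the mind changes can be made to satisfy Kraft's inequality, up to a constant factor, if and only if $\mathbf a$ is almost everywhere dominating.

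## 1 Introduction

In the model of Gold [8], a learner sees the members of a language one after another and has to converge to a grammar for it. The class of all recursively enumerable (r.e.) languages cannot be learned in this way, whatever the computational power of the learner. Freivalds and Wiehagen [7] proposed to supply a bound on the size of a correct program and showed that a computable learner then identifies all recursive functions. Jain and Sharma [11] showed that the corresponding statement for languages is false. Stephan and Terwijn [19, Theorem 4.1] measured what is missing: a learner which identifies every r.e. language from a text and a size bound exists in a Turing degree $\mathbf a$ exactly when $\mathbf a$ is high.

That theorem treats all high degrees alike and says nothing about the cost of learning. A bound $b$ leaves only $b$ candidate grammars, so one might hope to succeed with about $b$ mind changes. The question studied here is how many mind changes are really needed, and how they can be traded against the computational power of the learner.

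Sizes are measured in bits, so the bound $n$ leaves $b=2^n$ candidates. Let $K$ be the halting problem and $C^A$ plain Kolmogorov complexity relative to $A$. Section 2 reduces the question to one about enumerating finite sets. Section 3 derives the following characterizations, whose last line is the result of Stephan and Terwijn.

| Mind changes with the bound $n$ | Possible for an $A$-recursive learner if and only if |
|---|---|
| $O(2^n)$ | $A\ge_T K$ |
| $O(2^nh(n))$, for each order $h$ | $A$ is SJT-hard |
| $O(2^{\alpha n})$, where $\alpha\ge1$ is rational | $C^A(x)\le\alpha\, C^K(x)+O(1)$ |
| recursively bounded | $A$ is JT-hard |
| finitely many on each text | $A$ is high |

Section 4 contains the main result, which describes the regular growth rates for which some degree has matching upper and lower bounds. These are the linear rate in $b$ and the rates which exceed it uniformly by a power of $b$. Each of them is realized by an r.e. degree. Section 5 turns to self-delimiting programs and characterizes almost everywhere domination in terms of learning.

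Jain and Kinber [10] studied the number of mind changes as a function of the index of the target, for computable learners of indexed families. Closer in method is the work on traceability. Kjos-Hanssen and Nies [14] characterized JT-hardness by limit approximations with a recursively bounded number of changes. Figueira, Nies and Stephan [6] characterized strong jump-traceability by plain complexity, and Greenberg, Nies and Turetsky [9] extended this to the associated reducibility. The counting argument which links covers to complexity in Theorem 3.1 is of this known kind. What is added here is the equivalence with learning, which loses only a constant factor, and the classification which this precision makes possible.

Background on recursion theory and Kolmogorov complexity can be found in [17]. The numbering $W_0,W_1,\ldots$ of the r.e. sets is acceptable and *optimal* in the sense of Schnorr [18]. Thus for every uniformly r.e. sequence $L_0,L_1,\ldots$ there is a constant $c$ such that each $L_j$ has an index below $c(j+1)$. Some such assumption is needed to give sizes a quantitative meaning. The letter $H$ denotes prefix-free complexity, $K{\restriction}l$ is the string of the first $l$ bits of $K$, and $\preceq$ is the prefix relation. Logarithms are binary. An *order* is a positive, nondecreasing and unbounded recursive function. The statement $f=O(g)$ means that $f(n)\le c\,g(n)$ for some $c$ and all $n$, and $f=\Omega(g)$ means that $f(n)\ge\delta g(n)$ for some $\delta>0$ and almost all $n$. A *text* for $L$ is an infinite sequence of numbers and pause symbols in which exactly the members of $L$ occur. The set of numbers in a finite sequence $\sigma$ is $range(\sigma)$.

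## 2 Learners and Covers

This section shows that changing one's mind and guessing an element of a $K$-r.e. set are interchangeable resources.

**Definition 2.1** A *learner* is a function $M$ which maps a bound $n$ and a finite sequence $\sigma$ to an index $M(n,\sigma)$. A *mind change* occurs when its outputs on two consecutive prefixes of a sequence differ. The learner *succeeds at $n$* if, for every $e<2^n$ and every text for $W_e$, the outputs of $M(n,\cdot)$ converge to an index of $W_e$. In this case $m_M(n)$ is the supremum of the numbers of mind changes on these texts. Otherwise $m_M(n)=\infty$. A learner is *universal* if it succeeds at every $n$.

**Definition 2.2** A family $F_0,F_1,\ldots$ is *small* if it is uniformly r.e. relative to $K$ and $|F_n|\le2^n$ for all $n$. An *$A$-cover* of it is a uniformly $A$-r.e. family $G_0,G_1,\ldots$ with $F_n\subseteq G_n$ for all $n$. The *size* of the cover is the function $n\mapsto|G_n|$.

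The following standard fact replaces $K$-r.e. sets by co-r.e. sets of the same cardinality.

**Fact 2.3** *If the sets $F_n$ are uniformly $K$-r.e., then there are uniformly co-r.e. sets $T_n$ and a recursive function $\pi$ which maps each $T_n$ bijectively onto $F_n$.*

**Proof** Write $x\in F_n\Leftrightarrow(\exists u)(\forall v)\,R(n,x,u,v)$ with $R$ recursive. Let $\langle x,u,w\rangle$ belong to $T_n$ if $(\forall v)\,R(n,x,u,v)$ and $w$ is the least number with $(\forall u'<u)(\exists v<w)\,\neg R(n,x,u',v)$. Put $\pi(\langle x,u,w\rangle)=x$. ∎

A learner can be made to pay for every element of a cover with a mind change, and all these mind changes can be placed on a single text. The search used for this comes from the locking sequence argument of Blum and Blum [1].

**Theorem 2.4** *For every small family $(F_n)$ there is a constant $c$ with the following property. For every $A$ and every $A$-recursive learner $M$ there are uniformly $A$-r.e. sets $G_n$ such that*
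$$F_n\subseteq G_n\quad\text{and}\quad|G_n|\le m_M(n+c)$$
*whenever $m_M(n+c)$ is finite.*

**Proof** It suffices to treat the sets $T_n$ from Fact 2.3 and to apply $\pi$ afterwards. For $i\le2^n$ let
$$L_{n,i}=\{x: x\notin T_n\ \text{ or }\ |T_n\cap\{0,\ldots,x-1\}|<i\}.$$
This language consists of the complement of $T_n$ and the $i$ smallest elements of $T_n$, or all of them if there are fewer. In particular $L_{n,2^n}=\mathbb N$. The languages are uniformly r.e. and can be listed with $L_{n,i}$ at position $2^{n+1}+i$. So there is a $c$ such that every $L_{n,i}$ has an index below $2^{n+c}$.

Fix $n$, write $T$ for $T_n$ and $M(\sigma)$ for $M(n+c,\sigma)$. Starting with $G=\emptyset$ and the empty sequence $\sigma$, the set $G=G_n$ is enumerated by repeating the following round.

> Search for a number $x$ and a finite sequence $\tau$ such that
>
> - every $y<x$ is in $\overline T\cup G$,
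> - $range(\tau)\subseteq\overline T\cup G\cup\{x\}$,
> - $M(\sigma\tau)\ne M(\sigma)$.
>
> When they are found, put $x$ into $G$ and replace $\sigma$ by $\sigma\tau$.

The search is effective relative to $A$. At all times $G\cap T$ is an initial segment of $T$ and $range(\sigma)\subseteq\overline T\cup G$.

For the verification, let $m_M(n+c)$ be finite. Each completed round adds at most one element to $G$ and at least one mind change to $\sigma$. Since $\sigma$ extends to a text for $\mathbb N$, at most $m_M(n+c)$ rounds are completed. This gives the bound on $|G|$.

Consider the final $G$ and $\sigma$ and suppose that $T-G$ has a least element $x$. With $i=|G\cap T|$ one has $\overline T\cup G=L_{n,i}$ and $\overline T\cup G\cup\{x\}=L_{n,i+1}$. The hypothesis $M(\sigma)$ is wrong for at least one of these two different languages. As $\sigma$ extends to a text for that language, $M$ changes its mind on some extension $\sigma\tau$ within it. So another round would be completed, a contradiction. Hence $T\subseteq G$. ∎

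The learner of [19] approximates, for every pair of candidates, the first place where they differ. The next learner uses only one piece of information for each candidate. The statement allows arbitrary lists of candidates, which is needed in Section 5.

**Theorem 2.5** *Let $I_n$ be finite sets whose canonical indices are computable from $n$ relative to $K$. There are uniformly co-r.e. sets $T_n$ with $|T_n|\le|I_n|$ and the following property. For all uniformly $A$-r.e. sets $G_n$ there is an $A$-recursive learner $M$ such that, whenever $G_n$ is finite and contains $T_n$, $M(n,\cdot)$ learns every $W_e$ with $e\in I_n$ with at most $2|G_n|$ mind changes.*

**Proof** For $e\in I_n$ let $\rho_{n,e}$ be the shortest prefix of the characteristic sequence of $W_e$ which is not a prefix of that of any $W_d$ with $d\in I_n$ and $d<e$. This string exists exactly when $e$ is the least index of $W_e$ in $I_n$. The sets of the pairs $\langle e,\rho_{n,e}\rangle$ are uniformly $K$-r.e. and have at most $|I_n|$ elements. Let $T_n$ and $\pi$ be obtained from them by Fact 2.3.

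> On input $(n,\sigma)$, call a number $z$ with $\pi(z)=\langle e,\rho\rangle$ *active* if
>
> - $z$ is enumerated into $G_n$ within $|\sigma|$ steps,
> - $z$ is not enumerated into $\overline{T_n}$ within $|\sigma|$ steps,
> - $\rho$ is a prefix of the characteristic sequence of $range(\sigma)$.
>
> Output the largest $e$ which belongs to an active $z$, and $0$ if there is none.

Fix a text. The last condition says that every $x$ with $\rho(x)=1$ has appeared and that no $x$ with $\rho(x)=0$ has appeared. So being active is a conjunction of conditions which stay true once true and conditions which stay false once false. Each $z$ is therefore active during one interval of time, which may be empty. Consequently the set of active numbers, and with it the hypothesis, changes at most $2|G_n|$ times.

Now let $G_n$ be finite and contain $T_n$. Let the text be for a language $L$ whose least index in $I_n$ is $e$. Eventually the active numbers are exactly those members of $T_n$ whose pair $\langle d,\rho_{n,d}\rangle$ satisfies $\rho_{n,d}\preceq L$. This holds for $d=e$, and it fails for every $d>e$ by the definition of $\rho_{n,d}$. Thus $M$ converges to $e$. ∎

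In Sections 3 and 4, $T_n$ always denotes the set which Theorem 2.5 gives for $I_n=\{0,\ldots,2^n-1\}$. These sets form a small family, and the learner satisfies
$$T_n\subseteq G_n\ \Rightarrow\ m_M(n)\le2|G_n|.\tag{1}$$

## 3 Bounds on the Number of Mind Changes

Call a recursive function $g$ with positive integer values *regular* if $2g(n)\le g(n+1)$ for all $n$ and $g(n+1)=O(g(n))$. Examples are $(n+1)2^n$ and $2^{\lfloor\alpha n\rfloor}$ for rational $\alpha\ge1$. They correspond to $b\log b$ and $b^\alpha$.

**Theorem 3.1** *For every set $A$ and every regular $g$ the following are equivalent.*

(a) *Some $A$-recursive learner $M$ satisfies $m_M=O(g)$.*

(b) *Every small family has an $A$-cover of size $O(g)$.*

(c) $C^A(x)\le\log g(C^K(x))+O(1)$ *for all $x$.*

**Proof** Theorem 2.4 and $g(n+c)=O(g(n))$ show that (a) implies (b). The converse follows from (1). For the remaining equivalence let $f(n)=\lceil\log g(n)\rceil$. This function is strictly increasing and $f(n+1)-f(n)$ is bounded.

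Assume (b). The sets $\{x:C^K(x)<n\}$ form a small family, so they have an $A$-cover with $|G_n|\le2^{f(n)+d}$ for a constant $d$. Describe an element of $G_n$ by its position in the enumeration of $G_n$, written with exactly $f(n)+d$ bits. The length of the description determines $n$. Taking $n=C^K(x)+1$ gives (c).

Assume (c) and let $(F_n)$ be small. Writing positions in the $K$-enumeration of $F_n$ with exactly $n$ bits gives a constant $c$ with
$$x\in F_n\ \Rightarrow\ C^K(x)\le n+c.\tag{2}$$
So for a suitable $d$ the sets $G_n=\{x:C^A(x)\le f(n+c)+d\}$ form an $A$-cover, and its size is $O(g)$. ∎

This proves the third line of the table. The linear case rests on the relativized form of a theorem of Meyer, published by Loveland.

**Fact 3.2** [15] *Let the sets $S_l$ be uniformly $A$-r.e. and of bounded cardinality. If $K{\restriction}l\in S_l$ for almost all $l$, then $K\le_TA$.*

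**Theorem 3.3** *Every learner $M$, of any degree, satisfies $m_M=\Omega(2^n)$. An $A$-recursive learner with $m_M=O(2^n)$ exists if and only if $A\ge_TK$.*

**Proof** The first statement is Theorem 2.4 for $F_n=\{0,\ldots,2^n-1\}$. If $A\ge_TK$, then every small family is an $A$-cover of itself and Theorem 3.1 gives the learner.

For the converse, let $\psi$ be any partial $K$-recursive function. Put $F_n=\{\langle\psi(n),i\rangle:i<2^n\}$, which is empty if $\psi(n)$ is undefined. Copying one value many times in this way is familiar from the box-promotion method of Cholak, Downey and Greenberg [3]. Let $M$ be $A$-recursive with $m_M$ finite everywhere, take $c$ and $G_n$ from Theorem 2.4, and put
$$S_n=\{y:(\forall i<2^n)\,[\langle y,i\rangle\in G_n]\}.$$
These sets are uniformly $A$-r.e., the constant $c$ depends only on $\psi$, and
$$\psi(n)\in S_n\text{ if }\psi(n)\text{ is defined},\qquad|S_n|\le2^{-n}m_M(n+c).\tag{3}$$
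If $m_M=O(2^n)$, then the $S_n$ have bounded cardinality. The choice $\psi(n)=K{\restriction}n$ and Fact 3.2 give $K\le_TA$. ∎

Uniformly $A$-r.e. sets $S_n$ with the first property in (3) form an *$A$-trace* of $\psi$. The trace is *bounded by $h$* if $|S_n|\le h(n)$ for all $n$. A set $A$ is *JT-hard* if every partial $K$-recursive function has an $A$-trace with some recursive bound. It is *SJT-hard* if for every order $h$, every such function has an $A$-trace bounded by $h$ [5, 14].

**Theorem 3.4** *A set $A$ is JT-hard if and only if there is an $A$-recursive learner $M$ for which $m_M$ has a recursive upper bound. It is SJT-hard if and only if for every order $h$ there is an $A$-recursive learner $M$ with $m_M=O(2^nh(n))$.*

**Proof** A recursive bound on $m_M$ gives JT-hardness by (3). Assume that learners exist for all orders, and let $\psi$ and an order $h$ be given. With $c$ as in (3), take a learner for the order $n\mapsto\lceil\sqrt{h(\max\{n-c,0\})}\,\rceil$. The resulting trace has size $O(\sqrt h)$. After correcting finitely many of its sets, it is bounded by $h$.

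For the other direction let $\psi(2^n+i)$, for $i<2^n$, be the $(i+1)$-st smallest element of $T_n$ if there is one. Let $(S_x)$ be an $A$-trace of $\psi$ with a nondecreasing bound $h'$. The sets $G_n=\bigcup_{i<2^n}S_{2^n+i}$ cover $(T_n)$, so (1) gives a learner with
$$m_M(n)\le2^{n+1}h'(2^{n+1}).$$
If $A$ is JT-hard, $h'$ can be taken recursive. If $A$ is SJT-hard and $h$ is an order, $h'$ can be taken to be an order with $h'(2^{n+1})=h(n)$. ∎

There are Turing incomplete r.e. sets which are SJT-hard [5]. So the need for the halting problem in Theorem 3.3 disappears as soon as the linear bound is relaxed by any order. At the other end, there are high and even superhigh sets which are not JT-hard [14, Theorem 1.3]. They compute universal learners, but none with a recursive bound on the mind changes.

## 4 The Possible Complexities of a Degree

So far the bound was given and the degrees were sought. Now the question is which bounds are the best possible for some degree.

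**Definition 4.1** The degree of $A$ has *mind change complexity $g$* if some $A$-recursive learner $M$ satisfies $m_M=O(g)$ and every $A$-recursive learner $N$ satisfies $m_N=\Omega(g)$.

Here $M$ is necessarily universal, while $N$ need not be. The definition says that $M$ cannot be improved by more than a constant factor on any infinite set of bounds, even by a learner which gives up at the other bounds. By Theorem 3.3, the degrees of complexity $2^n$ are exactly those above $\mathbf 0'$.

**Theorem 4.2** *Let $g$ be regular and $\gamma(n)=g(n)/2^n$. The following are equivalent.*

(a) *Some Turing degree has mind change complexity $g$.*

(b) *Some r.e. degree has mind change complexity $g$.*

(c) *Either $\gamma$ is bounded, or there is a $k\ge1$ with $\gamma(n+k)\ge2\gamma(n)$ for all $n$.*

In terms of $b=2^n$, the rates $b$, $b^{1.01}$ and $b^2\log b$ all occur. The rates $b\log b$ and $b\cdot2^{\sqrt{\log b}}$ do not.

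Clearly (b) implies (a). If $\gamma$ is bounded, the degree $\mathbf 0'$ witnesses (b). The next two theorems supply the rest of the proof. The first lets the bound $n$ itself carry information, as the length of a string does in Martin-Löf's argument for complexity oscillations [16].

**Theorem 4.3** *Let $g$ be regular and let the degree of $A$ have mind change complexity $g$. If there is no $k$ as in Theorem 4.2 (c), then $A\ge_TK$ and $\gamma$ is bounded.*

**Proof** The function $\gamma$ is nondecreasing, and it grows by a factor less than $2$ on arbitrarily long intervals. Passing to final segments gives such intervals arbitrarily far to the right. So one can find recursively intervals $J_l=\{a_l,\ldots,b_l\}$ with $2^l$ elements such that $b_l<a_{l+1}$ and $\gamma(b_l)<2\gamma(a_l)$. Identify the members of $J_l$ with the binary strings of length $l$, and let $n_l\in J_l$ correspond to $K{\restriction}l$. Put
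$$F_{b_l}=\{\langle n_l,z,i\rangle:z\in T_{n_l},\ i<2^{b_l-n_l}\}$$
and let all other $F_n$ be empty. This family is small. By Theorem 3.1 it has an $A$-cover $(G'_n)$ with $|G'_n|\le c\,g(n)$. For $n\in J_l$ define
$$G_n=\{z:(\forall i<2^{b_l-n})\,[\langle n,z,i\rangle\in G'_{b_l}]\},$$
and let $G_n$ be empty outside the intervals. Counting the triples in $G'_{b_l}$ gives $\sum_{n\in J_l}2^{-n}|G_n|\le c\,\gamma(b_l)$. Since $\gamma(n)>\gamma(b_l)/2$ on $J_l$, it follows that
$$\sum_{n\in J_l}\frac{|G_n|}{g(n)}\le2c.\tag{4}$$

The sets $G_n$ are uniformly $A$-r.e., and $T_{n_l}\subseteq G_{n_l}$ for every $l$. By (1) there is an $A$-recursive learner $N$ with $m_N(n_l)\le2|G_{n_l}|$. As $m_N=\Omega(g)$, there is a rational $\delta>0$ such that, for almost all $l$, the number $n_l$ belongs to
$$S_l=\{n\in J_l:|G_n|\ge\delta g(n)\}.$$
These sets are uniformly $A$-r.e., and by (4) each has at most $2c/\delta$ elements. Fact 3.2 yields $K\le_TA$. Then some $A$-recursive learner makes $O(2^n)$ mind changes, so $g=O(2^n)$. ∎

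The converse is proved by a construction in the style of cost functions [17]. It is combined with the pseudo-jump inversion theorem of Jockusch and Shore [12]: for every $e$ there is an r.e. set $A$ with $A\oplus W_e^A\equiv_TK$.

**Theorem 4.4** *Let $g$ be regular and $\gamma(n+k)\ge2\gamma(n)$ for all $n$. Then some r.e. degree has mind change complexity $g$.*

**Proof** Put $\lambda=2^{1+1/k}$ and fix a rational $\beta$ with $2<\beta<\lambda$. The assumption gives
$$g(n)\le2\lambda^{n-r}g(r)\quad\text{for }n\le r.\tag{5}$$
Let $U$ be the universal oracle machine which defines plain complexity, and let $X$ be any oracle. List all uniformly $X$-r.e. families effectively as $(E_{j,n})_n$ for $j=0,1,\ldots$. Let $V_n$ consist, for every $j$, of the first $\lfloor g(n)/2^{j+1}\rfloor$ elements enumerated into $E_{j,n}$, or of all its elements if there are fewer. The sets $V_n$ are uniformly $X$-r.e. and $|V_n|\le g(n)$.

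Uniformly in $X$, a set $D$ and sets $G_r$ are enumerated in stages. With $Y=X\oplus D$, the construction also determines uniformly $Y$-recursive sets $F_n$, and it achieves the following.
$$G_r\supseteq\{U^Y(p):|p|=r\text{ and }U^Y(p)\text{ is defined}\}\quad\text{and}\quad|G_r|=O(g(r));\tag{6}$$
$$F_n\not\subseteq V_n\quad\text{and}\quad|F_n|=O(2^n).\tag{7}$$

The construction creates *records* and *witnesses*. The *date* of such an object is the stage at which it is created, and a witness is identified with its date. An object is *alive* as long as its date is not in $D$, and *permanent* if it stays alive forever. Let $D_s$ and $V_{n,s}$ be the parts of $D$ and $V_n$ enumerated before stage $s$.

> *Even stage $s$.* Consider every $p$ with $|p|\le s$ which has no live record. If $U^{X\oplus D_s}(p)$ halts within $s$ steps and queries $D_s$ only below $s$, create a record for $p$ of *level* $|p|$ and put the output into $G_{|p|}$.
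>
> *Odd stage $s$.* *Select* the least $n$ which has no live $n$-witness outside $V_{n,s}$. Check whether there is a live $n$-witness and whether the largest one, $t$, satisfies:
>
> for every $r$, at most $\beta^{r-n}$ live records of level $r$ have a date above $t$.  (8)
>
> If so, $n$ *cancels*: the numbers $t,t+1,\ldots,s$ are put into $D$. Otherwise $s$ becomes an $n$-witness.

Let $F_n$ be the set of permanent $n$-witnesses. It is uniformly recursive in $Y$. A cancellation always removes a final segment of the dates, so
$$\text{from the creation of an object on, and while it is alive, }D\text{ does not change below its date.}\tag{9}$$

First, (6) is verified. Let $U^Y(p)$ be defined. At every sufficiently late even stage $s$ this computation is visible with the oracle $X\oplus D_s$, so $p$ has a live record after that stage. By (9), the computation for which this record was created is still valid at stage $s$. Its output is therefore $U^Y(p)$, and this output is in $G_{|p|}$.

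The size of $G_r$ is at most the number of records of level $r$ ever created. At most $2^r$ of them are permanent, since no $p$ has two live records at once. Each cancellation by $n$ kills an $n$-witness which lies in $V_n$, so $n$ cancels at most $g(n)$ times. By (8), each of these cancellations kills at most $\beta^{r-n}$ records of level $r$, and hence none if $n>r$. With (5) this gives
$$|G_r|\le2^r+\sum_{n\le r}g(n)\beta^{r-n}\le2^r+2g(r)\sum_{i\ge0}(\beta/\lambda)^i=O(g(r)).$$

Second, the size of $F_n$ is estimated. Let $t<t'$ be consecutive members of $F_n$. By (9), all objects alive at stage $t'$ are permanent. So $t$ was then the largest live $n$-witness, and (8) failed. Thus for some $r$ more than $\beta^{r-n}$ permanent records of level $r$ have dates between $t$ and $t'$. There are at most $2^r$ permanent records of level $r$, so this level accounts for at most $\min\{2^r,2^r\beta^{n-r}\}$ consecutive pairs. Hence
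$$|F_n|\le1+\sum_{r<n}2^r+2^n\sum_{r\ge n}(2/\beta)^{r-n}=O(2^n).$$

Third, it is shown by induction that each $n$ is selected only finitely often. Choose a stage above all members of $V_n$ by which $V_n$ is completely enumerated, and after which $n$ does not cancel and no smaller number is selected. Let $s_1<s_2$ be consecutive later stages at which $n$ is selected. Then $s_1$ becomes an $n$-witness outside $V_n$, so it must be killed at some stage $s$ between $s_1$ and $s_2$. This cancellation starts at a witness $t<s_1$ of a number other than $n$. Afterwards $n$ again has no live witness outside $V_n$, so $s_2=s+2$.

All witnesses alive at the beginning of stage $s_2$ are below $t$. They were alive at the beginning of stage $s_1$, and so was $t$. Therefore the total number of live witnesses decreases strictly from each of these selections of $n$ to the next. This can happen only finitely often, which completes the induction.

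At all late odd stages the selected number exceeds $n$, so $n$ has a live witness outside $V_n$. There are only finitely many $n$-witnesses, hence one of those outside $V_n$ is permanent. This proves (7).

Now $D=W_e^X$ for an index $e$ which does not depend on $X$. By pseudo-jump inversion, fix an r.e. set $X=A$ with $Y\equiv_TK$. Then $C^Y$ and $C^K$ differ by at most a constant. By (2) and (6), every small family is covered by the sets $G_0\cup\cdots\cup G_{n+c}$ for a suitable $c$. This $A$-cover has size $O(g)$, so Theorem 3.1 gives an $A$-recursive learner with $O(g)$ mind changes.

For the lower bound, note that by (7) the family $(F_n)$ becomes small after shifting its index by a constant. Let $N$ be any $A$-recursive learner. Theorem 2.4 gives a constant $d$ and an index $j$ such that $F_n\subseteq E_{j,n}$ and $|E_{j,n}|\le m_N(n+d)$ whenever $m_N(n+d)$ is finite. For such $n$, the set $E_{j,n}$ is not contained in $V_n$, so it has more than $g(n)/2^{j+1}$ elements. Thus $m_N(n+d)>g(n)/2^{j+1}$ for every $n$. Since $g$ is regular, $m_N=\Omega(g)$. ∎

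The lower bound in Theorem 4.4 holds in particular for all universal learners. The learner $N$ built in Theorem 4.3, however, is only guaranteed to succeed at the bounds $n_l$. It is left open whether further rates occur if Definition 4.1 is weakened so that only universal learners compete.

## 5 Learning With Self-Delimiting Programs

Chaitin [2] introduced a second measure for the size of an r.e. set. An *enumerator* is a machine which reads input bits one at a time, whenever it chooses, and may go on enumerating numbers forever. A string $p$ is a *program* of the enumerator if, on an input beginning with $p$, it reads all of $p$ and never reads another bit. The programs form a prefix-free set. Fix a universal enumerator, which simulates every other one after reading a suitable fixed prefix. The *self-delimiting size* of a language is the length of its shortest program for this enumerator.

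Let $m^*_M(n)$ be defined like $m_M(n)$, but for the languages of self-delimiting size at most $n$. If there are $k_n$ such languages, then $\sum_n2^{-n}k_n\le2$ by Kraft's inequality. So the counterpart of a linear bound is the requirement that $\sum_n2^{-n}m^*_M(n)$ be finite.

Following Dobrinen and Simpson [4], a set $A$ is *almost everywhere dominating* if, for almost every oracle $X$ in the sense of Lebesgue measure, every $X$-recursive function is dominated by an $A$-recursive one. Kjos-Hanssen, Miller and Solomon [13, Corollaries 2.7 and 3.3] showed that this holds if and only if
$$H^A(x)\le H^K(x)+O(1).\tag{10}$$
The proof below also uses the Kraft–Chaitin Theorem [17]: if an $X$-effective list of pairs $(d_i,y_i)$ satisfies $\sum_i2^{-d_i}<\infty$, then $H^X(y_i)\le d_i+O(1)$.

**Theorem 5.1** *A set $A$ is almost everywhere dominating if and only if some $A$-recursive learner $M$ satisfies $\sum_n2^{-n}m^*_M(n)<\infty$.*

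**Proof** Assume (10). The oracle $K$ decides which strings are programs, and an index of the language of a program can be computed from that program. Let $I_n$ consist of these indices for the programs of length at most $n$, and take the sets $T_n$ which Theorem 2.5 gives for them. Then $\sum_n2^{-n}|T_n|\le2$. The Kraft–Chaitin Theorem relative to $K$, together with (10), gives a constant $c$ with
$$T_n\subseteq G_n=\{z:H^A(\langle n,z\rangle)\le n+c\}.$$
Kraft's inequality for $H^A$ shows that $\sum_n2^{-n}|G_n|\le2^c$. So Theorem 2.5 provides the learner.

For the converse let $M$ be given, and let $Q$ be the universal prefix-free oracle machine. Apply Fact 2.3 to the graph of $Q^K$. This gives a co-r.e. set $T$ and a recursive map $z\mapsto(q_z,y_z)$ which takes $T$ bijectively onto the set of pairs $(q,y)$ with $Q^K(q)=y$. Choose a strictly increasing recursive function $\ell$ with $\ell(z)\ge|q_z|$ and put
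$$P=\{p:(\exists z\in T)\,[\,|p|=\ell(z)\wedge q_z\preceq p\,]\}.$$
This set is co-r.e., because the length of $p$ determines the only possible $z$. It is prefix-free, because the strings $q_z$ for distinct $z\in T$ are incomparable. Consider the following enumerator.

> Having read $p$, enumerate all numbers up to the one with binary expansion $1p$. Read the next bit as soon as $p$ is enumerated into the complement of $P$.

Its programs are exactly the members of $P$. For $z\in T$ it has $2^{\ell(z)-|q_z|}$ programs of length $\ell(z)$, and their languages form a strictly increasing chain. Choose $c$ so that these languages have self-delimiting size at most $\ell(z)+c$ for every $z\in T$, and so that $\mathbb N$ has size at most $c$.

Presenting the languages of the chain in increasing order, each until $M$ conjectures it, shows that every $z\in T$ belongs to
$$G=\{z:m^*_M(\ell(z)+c)+1\ge2^{\ell(z)-|q_z|}\}.$$
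For $n\ge c$, the finite number $m^*_M(n)$ is the largest number of mind changes of $M(n,\cdot)$ on any finite sequence, since every such sequence extends to a text for $\mathbb N$. Hence $G$ is r.e. relative to $A$. As $\ell$ is injective,
$$\sum_{z\in G}2^{-|q_z|}\le\sum_n2^{-n}\bigl(m^*_M(n+c)+1\bigr)<\infty.$$
The Kraft–Chaitin Theorem relative to $A$ now gives $H^A(y_z)\le|q_z|+O(1)$ for all $z\in G$. Every $y$ equals $y_z$ for some $z\in T$ with $|q_z|=H^K(y)$, so (10) holds. ∎

## References

[1] Lenore Blum and Manuel Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[2] Gregory Chaitin. Algorithmic entropy of sets. *Computers and Mathematics with Applications*, 2:233–245, 1976.

[3] Peter Cholak, Rod Downey and Noam Greenberg. Strong jump-traceability I: The computably enumerable case. *Advances in Mathematics*, 217:2045–2074, 2008.

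[4] Natasha Dobrinen and Stephen Simpson. Almost everywhere domination. *Journal of Symbolic Logic*, 69:914–922, 2004.

[5] Rod Downey and Noam Greenberg. Pseudo-jump inversion and SJT-hard sets. arXiv:1109.6752, 2011.

[6] Santiago Figueira, André Nies and Frank Stephan. Lowness properties and approximations of the jump. *Annals of Pure and Applied Logic*, 152:51–66, 2008.

[7] Rūsiņš Freivalds and Rolf Wiehagen. Inductive inference with additional information. *Elektronische Informationsverarbeitung und Kybernetik*, 15:179–185, 1979.

[8] Mark Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[9] Noam Greenberg, André Nies and Dan Turetsky. Characterising SJT reducibility. arXiv:2602.23572, 2026.

[10] Sanjay Jain and Efim Kinber. Mind change speed-up for learning languages from positive data. *Proceedings of the Symposium on Theoretical Aspects of Computer Science* (STACS), 350–361, 2012.

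[11] Sanjay Jain and Arun Sharma. Learning with the knowledge of an upper bound on program size. *Information and Computation*, 102:118–166, 1993.

[12] Carl Jockusch and Richard Shore. Pseudo jump operators I: The r.e. case. *Transactions of the American Mathematical Society*, 275:599–609, 1983.

[13] Bjørn Kjos-Hanssen, Joseph Miller and Reed Solomon. Lowness notions, measure and domination. *Journal of the London Mathematical Society*, 85:869–888, 2012. arXiv:1408.2898.

[14] Bjørn Kjos-Hanssen and André Nies. Superhighness. *Notre Dame Journal of Formal Logic*, 50:445–452, 2009. arXiv:1408.2845.

[15] Donald Loveland. A variant of the Kolmogorov concept of complexity. *Information and Control*, 15:510–526, 1969.

[16] Per Martin-Löf. Complexity oscillations in infinite binary sequences. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 19:225–230, 1971.

[17] André Nies. *Computability and Randomness.* Oxford University Press, 2009.

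[18] Claus-Peter Schnorr. Optimal enumerations and optimal Gödel numberings. *Mathematical Systems Theory*, 8:182–191, 1974.

[19] Frank Stephan and Sebastiaan Terwijn. The complexity of universal text-learners. *Information and Computation*, 154:149–166, 1999.
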